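# A Short Proof of the Main Bounds for Cache-Aided Matrix Multiplication Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided matrix multiplication retrieval, a server holds $N$ matrices of size $s\times r$ over a finite field. Each of $K$ users must recover the product of two of them, with zero error, from its cache and a common broadcast. Wan, Sun, Ji, Tuninetti and Caire gave a row-partition scheme and a column-partition scheme for large matrices. They showed that the first is optimal within a factor of $2$ under uncoded cache placement when $a=r/s\ge1$ and $N\ge2K$. This paper gives a short, self-contained proof of these three results. Both loads, for every ratio $a$ and every cache size, follow from a single scheme built on one matrix identity. The factor of $2$ follows from a counting argument that uses no entropy, no genie and no large field, and in which $N\ge2K$ is relaxed to $N\ge K+1$. Under uncoded placement with $a\ge1$ and $N\ge2K$, a variant of the argument improves the factor to $2a/(2a-1)$.

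## I. Introduction

Storage at the users can replace part of the traffic on a shared link. Maddah-Ali and Niesen (MAN) [2] showed that the saving exceeds the amount that each user has stored, because one coded transmission can serve several users. If the files are spread evenly over the $t$-subsets of $K$ users, then any $K$ file requests can be met with load $(K-t)/(t+1)$. This load is optimal under uncoded placement when there are at least as many files as users [3], [4].

Later work lets the users request functions of the library. Linear functions are treated in [5], [6]. Products of two library matrices were introduced by Wan, Sun, Ji, Tuninetti and Caire [1]. Their main results are two achievable loads [1, Theorems 3 and 4] and an order optimality theorem [1, Theorem 6].

The proof in [1], which is the only one we know of, develops three constructions. The row-partition scheme compresses products of sub-matrices. The column-partition scheme for $r\le s$ delivers blocks of the product in several rounds. The column-partition scheme for $r>s$ adds a coded placement and two more delivery steps. The converse uses a genie and a large field to reduce the problem to the theorem of [3], [4].

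Our starting point is that **the compression in the row-partition scheme and the coded placement in the column-partition scheme are two uses of the same identity.** If the library blocks are factored, rather than their products, then one construction does the work of all three.

### A. Main Contributions

- We give one scheme whose special cases attain the row-partition and column-partition loads of [1] for all parameters. An example shows that it can be strictly better than both.
- We prove the converse of [1] for uncoded placement and $a\ge1$ by direct counting. The proof works over every finite field and needs only $N\ge K+1$.
- For uncoded placement and $N\ge2K$, we show that the MAN load is a lower bound for every $a$. When $a\ge1$, this reduces the gap from $2$ to $2a/(2a-1)$. This addition is not needed for the results of [1].

No external theorem is used. Section IV-C identifies the ideas taken from earlier work.

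### B. Paper Organization

Section II contains two elementary tools, and Section III recalls the model. Section IV states the results and compares the proofs with those of [1]. The scheme is in Section V, and Section VI concludes. The converse bounds are proved in the appendices.

### C. Notation Convention

We write $[n]=\{1,\dots,n\}$, $[i:n]=\{i,\dots,n\}$ and $x^+=\max(x,0)$. The $m\times m$ identity matrix is $\mathbf I_m$. We set $\binom ni=0$ for $i>n$. A *symbol* is an element of the finite field $\mathbb F_q$.

## II. Preliminary Results on Factorization and Multicasting

Let $\mathbf X\in\mathbb F_q^{h\times r}$ and $m=\min(h,r)$. Since $\mathbf X$ has rank at most $m$, some set $\mathcal J$ of $m$ columns spans its column space. Let $\mathbf U$ be the matrix formed by these columns. Then $\mathbf X=\mathbf U\mathbf E$, where $\mathbf E$ has $\mathbf I_m$ in the columns $\mathcal J$ and some $m\times(r-m)$ matrix $\mathbf Q$ in the other columns. Fix one such choice for every $\mathbf X$.

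If $r\le h$, then $\mathbf U=\mathbf X$ and $\mathbf Q$ has no columns. Otherwise $\mathbf U$ and $\mathbf Q$ both have $h$ rows. In either case $[\mathbf U\ \ \mathbf Q]$ is an $h\times r$ matrix, which we call the *factored form* of $\mathbf X$.

For two $h\times r$ matrices $\mathbf X$ and $\mathbf X'$ we have

$$
\mathbf X^{\mathrm T}\mathbf X'=\mathbf E^{\mathrm T}\,(\mathbf U^{\mathrm T}\mathbf U')\,\mathbf E'. \tag{1}
$$

Thus, given $\mathcal J$ and $\mathcal J'$, the product is determined by $\mathbf U^{\mathrm T}\mathbf U'$, $\mathbf Q$ and $\mathbf Q'$. The total number of entries in these three matrices is

$$
f(h):=m^2+2m(r-m)=h^2g(r/h),\qquad
g(x):=\begin{cases}x^2,&x\le1,\\ 2x-1,&x\ge1.\end{cases} \tag{2}
$$

We use (2) for all real $h>0$ and put $f(0)=0$. The function $f$ is continuous, and $f(h)\le2rh$.

The second tool is the MAN delivery [2], [7], written as a cost per symbol. Suppose that $\ell$ users hear a common broadcast. A *label* is a set $\mathcal T\subseteq[\ell]$, and its *cost* is

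$$
c_\ell(\mathcal T):=\frac{\ell-|\mathcal T|}{|\mathcal T|+1},
\qquad\text{so that}\qquad
\sum_{|\mathcal T|=i}c_\ell(\mathcal T)=\binom{\ell}{i+1}. \tag{3}
$$

**Lemma 1.** *Suppose that each user wants a list of labelled symbols, and that a symbol with label $\mathcal T$ can be computed by every user in $\mathcal T$. Suppose also that the labels are symmetric, meaning that there are numbers $n_0,\dots,n_\ell$ such that every list has exactly $n_{|\mathcal T|}$ symbols with label $\mathcal T$. Then all users can be served by a broadcast whose length is the total cost of the labels in one list.*

*Proof.* Let $F_{k,\mathcal T}$ be the vector of symbols with label $\mathcal T$ in the list of user $k$. For every nonempty $\mathcal S\subseteq[\ell]$, send $\sum_{k\in\mathcal S}F_{k,\mathcal S\setminus\{k\}}$. If $k\in\mathcal T$, user $k$ computes $F_{k,\mathcal T}$ itself. Otherwise it takes the sum for $\mathcal S=\mathcal T\cup\{k\}$ and subtracts the other terms, all of which it can compute. By (3), the length is $\sum_i\binom{\ell}{i+1}n_i=\sum_{\mathcal T}n_{|\mathcal T|}c_\ell(\mathcal T)$. ∎

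## III. System Model

We use the $(K,N,a)$ model of [1]. The library consists of $\mathbf W_1,\dots,\mathbf W_N\in\mathbb F_q^{s\times r}$, and the ratio $a=r/s$ is fixed.

*Placement phase.* Before the demands are known, each of the $K$ users stores at most $Msr$ symbols computed from the library, where $M\in[0,N]$. The placement is *uncoded* if each user stores the entries at a fixed set of positions of the library.

*Delivery phase.* Each user announces a pair $(i,j)\in[N]^2$ and asks for $\mathbf W_i^{\mathrm T}\mathbf W_j$. The server then broadcasts $L$ symbols.

*Correctness.* For every library and all demands, each user must determine its product from its cache, the demands and the broadcast. In [1] this zero-error requirement is written as the vanishing of a conditional entropy under the uniform distribution, which gives every library positive probability.

*Objective.* The load is $L/B$, where $B:=f(s)=s^2g(a)$. Let $R^\star$ be the limit inferior of the smallest possible load as $\min(q,s)\to\infty$, and let $R^\star_{\mathrm u}$ be the same quantity under uncoded placement. All estimates below are uniform in $q$, so the results also hold when $q$ is fixed and $s\to\infty$.

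## IV. Main Results and Discussions

### A. Main Results

Put $\mu=M/N$. For $\ell\in[K]$ and $i\in[0:\ell]$, define

$$
p_{\ell,i}:=\frac{(1-|i-\ell\mu|)^+}{\binom{\ell}{i}},
\qquad p_\ell(\mathcal T):=p_{\ell,|\mathcal T|}. \tag{4}
$$

Then $p_\ell$ is a probability distribution on the subsets of $[\ell]$. In the notation of [1], it gives total weight $\alpha_\ell=t_\ell+1-\ell\mu$ to the sets of size $t_\ell=\lfloor\ell\mu\rfloor$, and the remaining weight to the sets of size $t_\ell+1$. The mean size is $\ell\mu$, so by symmetry

$$
\sum_{\mathcal T\ni k}p_\ell(\mathcal T)=\mu\qquad\text{for every }k\in[\ell]. \tag{5}
$$

Let $\bar c$ be the piecewise linear function on $[0,K]$ that interpolates the values $\frac{K-i}{i+1}=\frac{K+1}{i+1}-1$ at the integers $i$. It is convex and decreasing. The *MAN load* is

$$
\rho:=\bar c(K\mu)=\sum_{\mathcal T\subseteq[K]}p_K(\mathcal T)\,c_K(\mathcal T). \tag{6}
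$$

As a function of $M$, it is the lower convex envelope of the points $\big(\frac{Nt}{K},\frac{K-t}{t+1}\big)$, $t\in[0:K]$.

**Theorem 1 (Row-partition and column-partition loads).** *For all $K,N,a$ and all $M\in[0,N]$, we have $R^\star\le R^\star_{\mathrm u}\le R_{\mathrm{row}}$ and $R^\star\le R_{\mathrm{col}}$, where*

$$
R_{\mathrm{row}}:=\min_{\ell\in[K]}\left\lceil\frac K\ell\right\rceil\frac1{g(a)}
\sum_{i:\,p_{\ell,i}>0}\binom{\ell}{i+1}\,p_{\ell,i}^2\;g\!\left(\frac a{p_{\ell,i}}\right), \tag{7}
$$

$$
R_{\mathrm{col}}:=\begin{cases}y,&a\le1,\\[1mm] \dfrac{y+2(a-1)\rho}{2a-1},&a>1,\end{cases} \tag{8}
$$

$$
y:=\sum_{i=0}^K\binom K{i+1}\sum_{u,v\in[i:K]}p_{K,u}\,p_{K,v}\binom{K-i}{u-i}\binom{K-u}{v-i}. \tag{9}
$$

These are exactly the loads of [1, Theorems 3 and 4]. Only $i\in\{t_\ell,t_\ell+1\}$ contributes to (7), and only $u,v\in\{t_K,t_K+1\}$ contribute to (9). In [1] these terms are written out, and the two equal terms with $u\ne v$ are combined.

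For the next statement, let $R_2:=2a\rho/g(a)$. This is the baseline load in [1] for delivering both factors of each product.

**Theorem 2 (Order optimality under uncoded placement).** *If $a\ge1$ and $N\ge K+1$, then for all $M\in[0,N]$,*

$$
R^\star_{\mathrm u}\ \ge\ \frac{a}{2a-1}\,\rho\ =\ \frac{R_2}{2}\ \ge\ \frac{R_{\mathrm{row}}}{2}. \tag{10}
$$

Since $2K\ge K+1$, this contains [1, Theorem 6]. Theorem 1 is proved in Section V and Theorem 2 in Appendix A. Appendix B sharpens the converse as follows.

**Theorem 3 (A sharper converse under uncoded placement).** *If $N\ge2K$, then $R^\star_{\mathrm u}\ge\rho$ for every $a$ and all $M\in[0,N]$. If in addition $a\ge1$, then*

$$
\rho\ \le\ R^\star_{\mathrm u}\ \le\ R_{\mathrm{row}}\ \le\ \frac{2a}{2a-1}\,\rho. \tag{11}
$$

**Remark 1 (Scope of the converses).** By (11), when $N\ge2K$ the row-partition load is asymptotically optimal under uncoded placement as $a\to\infty$. For $a<1$, where [1] has only a cut-set bound, Theorem 3 gives a lower bound but no constant gap. Both converses use the zero-error requirement of the model, and neither covers coded placement.

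### B. High-level Strategy for Theorem 1

Cut the library matrices into horizontal strips and put each strip in factored form. Label each column of a factored form by the set of users that cache it. A requested product is a sum of products of strips, and (1) reduces each of these to $\mathbf U^{\mathrm T}\mathbf U'$, $\mathbf Q$ and $\mathbf Q'$.

An entry of $\mathbf Q$ or $\mathbf Q'$ inherits the label of its column. An entry of $\mathbf U^{\mathrm T}\mathbf U'$ inherits the intersection of two labels. Lemma 1 then gives the load as a sum of costs.

**Example 1.** Let $K=2$, $a=1$ and $\mu=2/5$, so that $B=s^2$. The empty label costs $2$ and a singleton costs $1/2$.

1. *One strip.* Give the labels $\{1\},\{2\},\emptyset$ to fractions $\frac25,\frac25,\frac15$ of the columns. A fraction $\frac8{25}$ of the entries of a product gets a singleton label, and the rest get the empty label. The load is $\frac8{25}\cdot\frac12+\frac{17}{25}\cdot2=\frac{38}{25}=R_{\mathrm{col}}$.

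2. *One label per strip.* Give the same labels to three strips of heights $\frac25s,\frac25s,\frac15s$. By (2), they contribute $\frac{16}{25}s^2,\frac{16}{25}s^2,\frac9{25}s^2$ symbols. The load is $\frac{32}{25}\cdot\frac12+\frac9{25}\cdot2=\frac{34}{25}$. This is $R_{\mathrm{row}}$, because $\ell=1$ gives $\frac{42}{25}$.

3. *An intermediate choice.* Take two strips of height $s/2$. In strip $k$, give the label $\{k\}$ to four fifths of the columns of $\mathbf U$ and of $\mathbf Q$, and the empty label to the rest. This strip contributes $\frac34s^2$ symbols, of which $\big(\frac14\cdot\frac{16}{25}+\frac12\cdot\frac45\big)s^2=\frac{14}{25}s^2$ have label $\{k\}$. The load is $2\big(\frac{14}{25}\cdot\frac12+\frac{19}{100}\cdot2\big)=\frac{33}{25}$, which is below both $R_{\mathrm{row}}$ and $R_{\mathrm{col}}$. □

### C. Comparison to Existing Proofs

*Achievability.* The factorization in Section II is standard linear algebra. It is applied to products in [1, Section II], and identity (1) is applied to whole library matrices with $a>1$ in [1, Section V-D]. Lemma 1 is the delivery of [2], [7]. The grouping of users in Section V-B is due to [8] and is also used in [1]. Partitions that interpolate between rows and columns are known in the different problem of straggler mitigation [9].

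The new step is to apply (1) strip by strip, with a label on each column. Placement and decoding are then verified once, with no distinction between $a\le1$ and $a>1$. The entropy analysis of products in [1, Section II] is not needed. The three-step delivery in [1, Section V-D] becomes one application of Lemma 1, and the four cases in [1, Appendix C] become one count of pairs of sets.

*Converse.* The idea that one known factor exposes the other comes from the genie argument of [1]. Decoding the users in order is the acyclic bound of index coding [10], and averaging it over demands and orders is the method of [3], [4].

Here we replace the genie by setting one library matrix equal to $[\mathbf I_s\ \ \mathbf 0]$ and using it as a factor in every request. This removes the need for a large field and for $2K$ distinct matrices. The remaining count is short enough to give in full, so the theorem of [3], [4] is not invoked.

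## V. The Strip Scheme: Proof of Theorem 1

It suffices to treat rational $M$. Indeed, a scheme remains valid when the caches are enlarged, and (7) and (8) are continuous in $M$ by (2) and (4). We let $s\to\infty$ through values for which $r$ and all the numbers $p_{\ell,i}s$ and $p_{\ell,i}r$ are integers.

### A. The General Scheme

Consider $\ell$ users. Partition the $s$ rows into $n$ strips, where $n$ does not grow with $s$. For each strip choose labels $\mathcal T_1,\dots,\mathcal T_r\subseteq[\ell]$. The same strips and labels are used for all library matrices.

*Placement phase.* For each strip of each library matrix, column $u$ of its factored form is cached by the users in $\mathcal T_u$.

*Delivery phase.* The server first sends the set $\mathcal J$ of every strip of every requested factor, as a $0/1$ vector of length $r$. This takes at most $2\ell nr=o(B)$ symbols.

A requested product is the sum, over the strips, of $\mathbf X^{\mathrm T}\mathbf X'$, where $\mathbf X$ and $\mathbf X'$ are the corresponding strips of its two factors. By (1), the user needs only the following symbols from a strip of height $h$, where $m=\min(h,r)$.

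- The entry $(u,v)$ of $\mathbf U^{\mathrm T}\mathbf U'$, for $u,v\in[m]$. It is the inner product of column $u$ of $\mathbf U$ and column $v$ of $\mathbf U'$. We give it the label $\mathcal T_u\cap\mathcal T_v$.
- The $2m$ entries of $\mathbf Q$ and $\mathbf Q'$ in column $u$ of the two factored forms, for $m<u\le r$. We give them the label $\mathcal T_u$.

Every user in the label of a symbol can compute that symbol from its cache. The list of labels, taken over all strips, is the same for all users and demands. If it is symmetric, Lemma 1 completes the delivery, and the whole broadcast has length

$$
C+o(B),\qquad\text{where $C$ is the total cost of the list.} \tag{12}
$$

### B. One Label per Strip: Proof of (7)

Fix $\ell\in[K]$. For each $\mathcal T\subseteq[\ell]$ with $p_\ell(\mathcal T)>0$, take one strip of height $p_\ell(\mathcal T)s$ and give all its columns the label $\mathcal T$. By (5), each user caches $Msr$ symbols.

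A user holds either all of a factored form or none of it. It can therefore store the strip itself, which has the same size and determines the factored form. This makes the placement uncoded.

The label $\mathcal T$ occurs $f(p_\ell(\mathcal T)s)$ times in the list, so the list is symmetric. By (2) and (3),

$$
C=\sum_{\mathcal T\subseteq[\ell]}c_\ell(\mathcal T)\,f\big(p_\ell(\mathcal T)s\big)
=s^2\sum_{i:\,p_{\ell,i}>0}\binom{\ell}{i+1}\,p_{\ell,i}^2\;g\!\left(\frac a{p_{\ell,i}}\right). \tag{13}
$$

Split the $K$ users into $\lceil K/\ell\rceil$ groups of size $\ell$, filling the last group with dummy users, and run this scheme in each group. Dividing by $B=s^2g(a)$ and minimizing over $\ell$ gives $R^\star_{\mathrm u}\le R_{\mathrm{row}}$.

### C. One Strip: Proof of (8)

Take $\ell=K$ and a single strip, so that $m=\min(s,r)$. Give the label $\mathcal T$ to a fraction $p_K(\mathcal T)$ of the first $m$ columns, and to the same fraction of the other $r-m$ columns. By (5), each user caches $Msr$ symbols.

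Permuting the users does not change the multiplicities in the list, so the list is symmetric. By (6), its cost is

$$
C=m^2\sum_{\mathcal T,\mathcal T'\subseteq[K]}p_K(\mathcal T)\,p_K(\mathcal T')\,c_K(\mathcal T\cap\mathcal T')+2m(r-m)\rho. \tag{14}
$$

A given set of size $i$ is the intersection of exactly $\binom{K-i}{u-i}\binom{K-u}{v-i}$ pairs $(\mathcal T,\mathcal T')$ of sizes $(u,v)$: first choose the rest of $\mathcal T$, and then choose the rest of $\mathcal T'$ outside $\mathcal T$. By (3), the double sum in (14) is therefore $y$.

Dividing by $B=m^2+2m(r-m)$ gives (8), since $m=r$ for $a\le1$ and $m=s$ for $a>1$. This proves Theorem 1. ∎

## VI. Conclusions

The row-partition and column-partition loads of [1] are the two extreme cases of one scheme: one label per strip, or one strip with many labels. The cost $c_K(\mathcal T)$ that measures this scheme also appears in a direct count for the converse. Under uncoded placement with $a\ge1$, the count gives a gap of at most $2$ for $N\ge K+1$, and at most $2a/(2a-1)$ for $N\ge2K$. We have not determined the best choice of strips and labels, or the exact optimal load.

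## Appendix A. Proof of Theorem 2

### A. Converse

Fix a scheme with uncoded placement and broadcast length $L$. For each of the $Nsr$ positions $e$ of the library, let $\mathcal T_e$ be the set of users that cache it. The cache constraint makes the average of $|\mathcal T_e|$ at most $K\mu$. Since $\bar c$ is convex and decreasing,

$$
\frac1{Nsr}\sum_e c_K(\mathcal T_e)\ \ge\ \bar c(K\mu)=\rho. \tag{15}
$$

Choose distinct indices $j_0,j_1,\dots,j_K\in[N]$ and an order of the users. Let user $k$ request $\mathbf W_{j_0}^{\mathrm T}\mathbf W_{j_k}$. For $k\in[K]$, call a position $e$ of $\mathbf W_{j_k}$ *free* if every user in $\mathcal T_e$ comes strictly after $k$. Let $\nu$ be the total number of free positions.

Consider the $q^\nu$ libraries in which $\mathbf W_{j_0}=[\mathbf I_s\ \ \mathbf 0]$, the free entries are arbitrary, and all remaining entries are zero. This uses $r\ge s$. In these libraries, the first $s$ rows of the product requested by user $k$ form $\mathbf W_{j_k}$.

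Within this family, the broadcast determines the library. To see this, go through the users in order. Every free entry in the cache of user $k$ lies in the matrix of an earlier user, and so has already been found. Hence the whole cache of user $k$ is known, and its decoder yields $\mathbf W_{j_k}$. It follows that $L\ge\nu$.

Now choose the indices and the order independently and uniformly at random. A given position $e$ lies in $\mathbf W_{j_k}$ with probability $1/N$. Each of the $K-|\mathcal T_e|$ users outside $\mathcal T_e$ precedes all of $\mathcal T_e$ with probability $1/(|\mathcal T_e|+1)$. So $e$ is free with probability $c_K(\mathcal T_e)/N$, and (15) gives

$$
L\ \ge\ \mathbb E[\nu]=\frac1N\sum_ec_K(\mathcal T_e)\ \ge\ sr\rho.
$$

Dividing by $B=(2a-1)s^2$ gives $R^\star_{\mathrm u}\ge a\rho/(2a-1)=R_2/2$.

### B. Achievability

The two sums in (13) are equal for every real $M\in[0,N]$. Taking $\ell=K$ and using $f(h)\le2rh$ and (6), we get

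$$
R_{\mathrm{row}}\ \le\ \frac{2rs}{B}\sum_{\mathcal T\subseteq[K]}p_K(\mathcal T)\,c_K(\mathcal T)=\frac{2a\rho}{g(a)}=R_2. \tag{16}
$$

This completes the proof of (10). ∎

## Appendix B. Proof of Theorem 3

We repeat the count of Appendix A, but let both factors vary. Keep $L$ and $\mathcal T_e$ as there, and note that (15) holds for every $a$.

Put $m=\min(s,r)$. Choose $2K$ distinct indices $i_1,j_1,\dots,i_K,j_K\in[N]$, a set $\mathcal I\subseteq[s]$ and a set $\mathcal J\subseteq[r]$, both of size $m$, and an order of the users. Let user $k$ request $\mathbf W_{i_k}^{\mathrm T}\mathbf W_{j_k}$. Denote by $\mathbf Y_k$ and $\mathbf Z_k$ the sub-matrices of $\mathbf W_{i_k}$ and $\mathbf W_{j_k}$ formed by the rows in $\mathcal I$.

Say that user $k$ *owns* all positions of $\mathbf Z_k$, and the positions of $\mathbf Y_k$ outside the columns $\mathcal J$. Each user owns $mr+m(r-m)=B$ positions. A position $e$ owned by $k$ is *free* if every user in $\mathcal T_e$ comes strictly after $k$. Let $\nu$ be the number of free positions.

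Consider the libraries satisfying three conditions:

- the columns $\mathcal J$ of each $\mathbf Y_k$ form $\mathbf I_m$;
- all other entries without an owner are zero;
- each $\mathbf Z_k$ has rank $m$.

The number of $m\times r$ matrices of rank $m$ is $\prod_{i=0}^{m-1}(q^r-q^i)\ge q^{m(r-1)}$. The family therefore has at least $q^{K(B-m)}$ members.

In this family, the product requested by user $k$ is $\mathbf Y_k^{\mathrm T}\mathbf Z_k$. Its rows in $\mathcal J$ form $\mathbf Z_k$. Since $\mathbf Z_k$ has a right inverse, the product also determines $\mathbf Y_k$. Thus it determines every entry owned by $k$.

Suppose we are given the broadcast and the $KB-\nu$ owned entries that are not free. Every free entry in a user's cache is owned by an earlier user, so decoding the users in order recovers the whole library. Hence $q^{L+KB-\nu}\ge q^{K(B-m)}$, that is,

$$
L\ge\nu-Km.
$$

Now choose the tuple of indices, $\mathcal I$, $\mathcal J$ and the order independently and uniformly at random. A given position is owned by user $k$ with probability

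$$
\frac1N\cdot\frac ms+\frac1N\cdot\frac ms\cdot\frac{r-m}{r}=\frac{B}{Nsr}.
$$

As in Appendix A, it follows from (15) that

$$
\mathbb E[\nu]=\frac{B}{Nsr}\sum_ec_K(\mathcal T_e)\ \ge\ B\rho.
$$

Since $B\ge mr$, we obtain $L/B\ge\rho-K/r$. Letting $s\to\infty$ gives $R^\star_{\mathrm u}\ge\rho$. For $a\ge1$, the other inequalities in (11) follow from Theorem 1 and (16). ∎
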